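# Stationary Exchange Beyond Matroids: A Dichotomy for Weakly Submodular Maximization over Constraint Classes Closed under Minors and Direct Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

Monotone $\gamma$-weakly submodular functions can be maximized within a constant factor over a matroid, but to our knowledge no such guarantee was known even for bipartite matchings. We determine how far constant factors extend. Fix $\gamma\in(0,1)$ and a class of independence systems closed under minors and direct sums. If all members are $p$-extendible for one common $p$, there is a polynomial-time constant-factor approximation. Otherwise, no algorithm with subexponentially many value queries achieves a constant factor.

For $p$-extendible systems with a linear optimization oracle we obtain the ratio $\Omega(\gamma^{3/2}/p)$, and we prove that it is optimal up to an absolute constant when $\gamma\le1/2$. The same ratio is attained in polynomial time for intersections of $p$ matroids. With only an independence oracle we obtain $\Omega(\gamma^{3/2}/p^2)$.

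The main tool is a rounding procedure that repeatedly samples from a stationary distribution of an exchange matrix. It never queries the objective. As a result, all our approximation factors also hold online, with $O(n\sqrt T)$ approximate regret under full information against an oblivious adversary.

## 1. Introduction

In subset selection, one is given a monotone utility $f:2^U\to\mathbb R_+$ and a down-closed family $\mathcal I$ of feasible sets, and seeks $\mathrm{OPT}=\max_{S\in\mathcal I}f(S)$. For submodular $f$, constant factors are known for matroids, matchings, intersections of several matroids and many other packing constraints (Fisher et al., 1978; Calinescu et al., 2011; Chekuri et al., 2014).

Utilities in regression and feature selection are often only *$\gamma$-weakly submodular* (Das and Kempe, 2018). This means that the gain from adding a set is at most $1/\gamma$ times the sum of the gains from adding its elements separately. Under a cardinality constraint, greedy attains the optimal ratio $1-e^{-\gamma}$ (Das and Kempe, 2018; Harshaw et al., 2019). Under a matroid, Chen et al. (2018a) obtained $(1+1/\gamma)^{-2}$. The Poisson exchange algorithm of Fu et al. (2026) raised this to
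$$\rho_\gamma=1-\bigl(\gamma/(2-\gamma)\bigr)^{\gamma^2/(2(1-\gamma))},$$
both offline and online.

The usual routes to richer constraints are not available. For every $\gamma<1$, greedy has no constant ratio even on a partition matroid (Feldman and Ward, 2026), and the analysis of contention resolution relies on diminishing returns. This leaves a basic question.

> **Q1.** For which constraints does weak submodularity suffice for a constant-factor approximation, and what is the best factor?

A second difficulty is rounding. Continuous greedy works for weakly submodular objectives, but it has been unclear how to turn its output into a feasible set (Thiery and Ward, 2022; Fu et al., 2026). Online, the rounding must also be done before the objective is revealed.

> **Q2.** Can a fractional solution be rounded without access to the objective, so that a constant fraction of every weakly submodular objective is preserved?

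We answer the first part of **Q1** for all classes closed under minors and direct sums. The deciding property is the *extendibility* of Mestre (2006). For fixed $\gamma$, it also determines the best factor attainable with polynomially many value queries, up to a logarithm. We answer **Q2** positively for every extendible system.

### 1.1 Our Results

All objectives are normalized, monotone and given by a value oracle, and $n=|U|$. For a class $\mathcal C$ of independence systems, let $p(\mathcal C)$ be the least integer $p\ge1$ such that every member is $p$-extendible. Set $p(\mathcal C)=\infty$ if there is none. Our first result is the dichotomy.

**Theorem 1.** *Fix $\gamma\in(0,1)$, and let $\mathcal C$ be closed under minors and direct sums.*

1. *If $p(\mathcal C)<\infty$, then $\gamma$-weakly submodular maximization over $\mathcal C$ has a randomized polynomial-time constant-factor approximation that uses only value and independence queries.*
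2. *If $p(\mathcal C)=\infty$, then no algorithm with $2^{o(n)}$ value queries achieves a constant factor. This holds even with full knowledge of the constraint and unlimited computation, and even for $(\gamma,1/\gamma)$-weakly submodular objectives.*

*If $p=p(\mathcal C)$ is finite, the best ratio attainable with polynomially many value queries, a known constraint and unlimited computation lies between*
$$\frac{\gamma^{3/2}}{4p}\qquad\text{and}\qquad\frac{4(3+\ln p)}{(1-\gamma)p}.$$

For example, matchings and $b$-matchings fall on the first side. Stable sets in forests, and hence in planar or bipartite graphs, fall on the second. The theorem is false at $\gamma=1$, since submodular maximization over stable sets of star forests admits the ratio $1-1/e$.

Our second result gives the explicit factors. Define
$$\mu_\gamma=\max\Bigl\{\frac{\sqrt\gamma}{3},\ \ln\frac{2}{2-\gamma}\Bigr\},\qquad c_{\gamma,p}=1-e^{-\gamma\mu_\gamma/p}>\frac{\gamma^{3/2}}{4p}.$$

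**Theorem 2.** *Let $\gamma\in(0,1]$ and $\varepsilon>0$. For $\gamma$-weakly submodular objectives, a randomized algorithm running in time polynomial in the input size, $1/\gamma$ and $1/\varepsilon$ achieves the ratio*

1. *$c_{\gamma,p}-\varepsilon$ over $p$-matchoids (in particular, intersections of $p$ matroids) and over stable sets of graphs with no induced $K_{1,p+1}$;*
2. *$c_{\gamma,p}-\varepsilon$ over $p$-extendible systems given by an independence oracle and a linear optimization oracle;*
3. *$c_{\gamma,p^2}-\varepsilon$ over $p$-extendible systems given by an independence oracle alone.*

The key step is the choice of the next element to insert. Inserting an element displaces a bounded amount of fractional mass, but that mass may be very valuable. We treat displacement as a Markov chain and sample the inserted element from a stationary distribution. Displaced elements then follow the same law as inserted ones, so losses can be charged to gains for all objectives at once. The penalty $1/\gamma$ is paid only when two sampled elements interact, which is where $\sqrt\gamma$ comes from.

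Our third result shows that this rate cannot be improved.

**Theorem 3.** *There is an absolute constant $C$ with the following property. For every $\gamma\in(0,1)$ and integer $p\ge1$, no algorithm with $2^{o(n)}$ value queries, even with a known constraint and unlimited computation, has ratio larger than*

1. *$C\gamma^{3/2}/((1-\gamma)p)$ over stable sets of graphs with no induced $K_{1,p+1}$;*
2. *$3/((1-\gamma)p)$ over intersections of $p$ partition matroids.*

Thus, for $\gamma\le1/2$, the optimal ratio in the setting of Theorem 2(2) is $\Theta(\gamma^{3/2}/p)$. For $p=1$ the systems in part 1 are partition matroids, so for matroid intersection each of the two exponents is optimal separately. Our last result is the online version.

**Theorem 4.** *Let $f_1,\dots,f_T:2^U\to[0,1]$ be an oblivious sequence of $\gamma$-weakly submodular functions, revealed with full information. In each setting of Theorem 2, an online algorithm with time polynomial in the input size and $T$ has $c$-regret $O(n\sqrt T)$. Here $c=c_{\gamma,p}$ in settings 1 and 2, and $c=c_{\gamma,p^2}$ in setting 3.*

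### 1.2 Related Work

Table 1 lists the offline guarantees, omitting the additive $\varepsilon$.

**Table 1.** Guarantees for $\gamma$-weakly submodular maximization, $\gamma<1$.

| Method | Constraint | Ratio |
|---|---|---|
| Greedy (Das and Kempe, 2018) | Cardinality | $1-e^{-\gamma}$ |
| Greedy (Zhang et al., 2026) | Matroid of rank $r$ | $\Theta_\gamma(r^{-1/2})$ |
| Residual Random Greedy (Chen et al., 2018a) | Matroid | $(1+1/\gamma)^{-2}$ |
| Poisson exchange (Fu et al., 2026) | Matroid | $\rho_\gamma$ |
| **This paper** | $p$ matroids, $p$-matchoid | $c_{\gamma,p}$ |
| **This paper** | $p$-extendible, linear oracle | $c_{\gamma,p}$ |
| **This paper** | $p$-extendible | $c_{\gamma,p^2}$ |

**Submodular maximization beyond one matroid.** Greedy achieves $1/(p+1)$ on $p$-systems, a class that strictly contains the $p$-extendible systems (Fisher et al., 1978; Calinescu et al., 2011). Inserting a chosen element into every set of a convex decomposition, while tracking the remaining fractional value, goes back to Adamczyk et al. (2016) and Adamczyk and Włodarczyk (2018). Adamczyk et al. (2026) prove concentration for the latter scheme. Those works balance gains and losses through matroid exchange maps. We use the same update, with stationarity in place of these maps.

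**Weakly submodular maximization.** The closest work is Fu et al. (2026). Their online algorithm uses the balanced exchange matrices of Wan and Zhang (2026), which suggested our matrix view, and Lemma 7 uses their two-element inequality. For one matroid, $c_{\gamma,1}\sim\gamma^{3/2}/3$ exceeds $\rho_\gamma\sim\frac12\gamma^2\ln(1/\gamma)$ as $\gamma\to0$, but $\rho_\gamma$ remains better for moderate and large $\gamma$. Our lower bounds use the hidden-optimum method, applied to weak submodularity by Harshaw et al. (2019). Zhang et al. (2026) build weakly submodular functions from concave means, and our soft minima are in the same spirit.

**Weakly DR-submodular maximization.** If no marginal value can grow by more than a constant factor, greedy retains a constant ratio under several matroids (Gong et al., 2021). This assumption is much stronger than weak submodularity.

## 2. Preliminaries

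### 2.1 Notations and Approximate Submodularity

We write $A+i=A\cup\{i\}$ and $f(i\mid A)=f(A+i)-f(A)$, which is zero when $i\in A$. The indicator vector of $A$ is $\mathbf 1_A$. The vector $x^{-i}$ is $x$ with coordinate $i$ set to zero.

**Definition (Weak submodularity).** A monotone $f$ is *$\gamma$-weakly submodular* if, for all $A\subseteq B$,
$$\sum_{i\in B\setminus A}f(i\mid A)\ge\gamma\bigl(f(B)-f(A)\bigr).\tag{1}$$
It is *$(\gamma,\beta)$-weakly submodular* (Thiery and Ward, 2022) if also $\sum_{i\in B\setminus A}f(i\mid B-i)\le\beta(f(B)-f(A))$.

Algorithms know $\gamma$ and $p$, may query $f$ on any set, and must return a feasible set. Ratios refer to expected values.

### 2.2 Extendible Systems and Star Minors

An *independence system* $(U,\mathcal I)$ is a nonempty down-closed family. We discard elements that lie in no feasible set, so all singletons are independent.

**Definition (Extendibility).** The system is *$p$-extendible* if, whenever $A\subseteq B\in\mathcal I$, $i\notin B$ and $A+i\in\mathcal I$, some $Y\subseteq B\setminus A$ with $|Y|\le p$ satisfies $(B\setminus Y)+i\in\mathcal I$.

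Matroids are $1$-extendible. A *$p$-matchoid* consists of matroids on subsets $U_h\subseteq U$, each given by an oracle, such that each element lies in at most $p$ of the $U_h$. A set $S$ is feasible if every $S\cap U_h$ is independent in its matroid. Such systems are $p$-extendible, and so are the stable sets of a graph with no induced $K_{1,p+1}$.

A *minor* is obtained by choosing $A\in\mathcal I$ and $X\subseteq\{i\notin A:A+i\in\mathcal I\}$, and taking the family $\{S\subseteq X:S\cup A\in\mathcal I\}$. A *direct sum* places systems on disjoint ground sets and requires independence in each. Classes are closed under isomorphism. The *$p$-star* is the system of stable sets of $K_{1,p}$.

**Lemma 5 (Star minors).** *For an integer $p\ge1$, the following are equivalent:*

- *(a) the system is $p$-extendible;*
- *(b) for all $A,B,i$ as in the definition, every inclusion-minimal $Y\subseteq B\setminus A$ with $(B\setminus Y)+i\in\mathcal I$ has $|Y|\le p$;*
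- *(c) the $(p+1)$-star is not a minor.*

By (b), a valid $Y$ can be found with at most $n$ independence queries.

### 2.3 Poisson Extension

For $y\in\mathbb R_+^U$, let $R(y)$ contain each $i$ independently with probability $1-e^{-y_i}$. Put $F_S(y)=\mathbb E f(S\cup R(y))$ and $F=F_\varnothing$. Conditioning on the other coordinates gives
$$\nabla_iF_S(y)=\mathbb E\,f(i\mid S\cup R(y))=F_{S+i}(y)-F_S(y).\tag{2}$$

Let $0\le y'\le y$. Then $R(y)$ is distributed as the union of independent copies of $R(y')$ and $R(y-y')$. The second set is empty with probability $e^{-\|y-y'\|_1}$. Marginals are nonnegative, so
$$\nabla_iF(y')\le e^{\|y-y'\|_1}\,\nabla_iF(y).\tag{3}$$

## 3. Stationary Exchange

### 3.1 Exchange Schemes

The rounding needs only a way to make room for a new element by deleting little fractional mass.

**Definition (Exchange scheme).** An *exchange scheme of width $p$* assigns a convex set $Q_S\subseteq[0,1]^U$ to each $S\in\mathcal I$, with $\mathbf 1_O\in Q_\varnothing$ for all $O\in\mathcal I$. Whenever $x\in Q_S$ and $x_i>0$, it must satisfy:

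1. $i\notin S$ and $S+i\in\mathcal I$;
2. there is a vector $0\le d_i\le x$ with $\|d_i\|_1\le p$ and $(x-d_i)^{-i}\in Q_{S+i}$.

Algorithm 1 turns the vectors $d_i$ into a stochastic matrix and samples from it. The support of $x$ shrinks in every iteration, so there are at most $n$ iterations.

> **Algorithm 1: Stationary Exchange (SE)**
>
> **Input:** an exchange scheme of width $p$ and a point $x\in Q_\varnothing$.
>
> 1. Set $S\leftarrow\varnothing$.
> 2. While $x\ne0$:
>    - Compute $d_i$ for every $i\in\operatorname{supp}(x)$.
>    - For $i,j\in\operatorname{supp}(x)$, set $P(i,j)=d_i(j)/p+(1-\|d_i\|_1/p)\,\mathbf 1\{i=j\}$.
>    - Find a probability vector $\pi$ with $\pi P=\pi$, and sample $i\sim\pi$.
>    - Set $S\leftarrow S+i$ and $x\leftarrow(x-d_i)^{-i}$.
> 3. Return $S$.

**Proposition 6.** *The following systems have exchange schemes of width $p$ on which SE runs in polynomial time:*

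- *(a) $p$-extendible systems, where $Q_\varnothing=\operatorname{conv}\{\mathbf 1_B:B\in\mathcal I\}$ and $x$ is given as an explicit convex combination;*
- *(b) $p$-matchoids;*
- *(c) stable sets of graphs with no induced $K_{1,p+1}$.*

*In (b) and (c), $Q_\varnothing$ is a polytope over which linear functions can be maximized in polynomial time.*

### 3.2 State-Conditioned Analysis of Stationary Exchange

Fix $\mu>0$ and put $\tau=\mu/p$. We track the potential $F_S(\tau x)$, which starts at $F(\tau x)$ and ends at the value of the output. Since $F_{S+i}$ ignores coordinate $i$, it suffices to prove, in every state $(S,x)$,
$$\mathbb E_{i\sim\pi}\,F_{S+i}(\tau x-\tau d_i)\ge F_S(\tau x).\tag{4}$$

The first analysis inserts $i$ and then pays for the deleted mass.

**Lemma 7 (Insert first).** *If $f$ is $\gamma$-weakly submodular and $\mu\le\ln\frac2{2-\gamma}$, then (4) holds.*

For small $\gamma$ this is wasteful, because inserting $i$ can make the deleted mass about $2/\gamma$ times more valuable. The second analysis deletes first. It follows the chain of displacements through a Poisson sample and compares it with a subcritical branching process.

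**Lemma 8 (Delete first).** *If $f$ is $\gamma$-weakly submodular and $\mu\le\min\{\sqrt\gamma/3,\,2/9\}$, then (4) holds.*

Together, the two lemmas answer **Q2**.

**Theorem 9 (Oblivious rounding).** *For every exchange scheme of width $p$ and every $x\in Q_\varnothing$, SE returns a set $S\in\mathcal I$ such that*
$$\mathbb E f(S)\ge F\bigl(\mu_\gamma x/p\bigr)$$
*for every $\gamma\in(0,1]$ and every $\gamma$-weakly submodular $f$.*

**Remark.** SE depends on neither $f$ nor $\gamma$. If $x=\mathbb E\,\mathbf 1_B$ for a random set $B$, then (1) and (2) give $\frac{d}{ds}F(sx)\ge\gamma(\mathbb Ef(B)-F(sx))$. Hence $\mathbb Ef(S)\ge c_{\gamma,p}\,\mathbb Ef(B)$. In particular, SE retains a $c_{\gamma,p}$ fraction of the multilinear extension at $x$.

## 4. Online and Offline Subset Selection

In round $t$, the learner plays $S_t\in\mathcal I$ and then receives a value oracle for $f_t$. Its $c$-regret is
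$$\operatorname{Reg}_c(T)=c\max_{O\in\mathcal I}\sum_{t=1}^Tf_t(O)-\sum_{t=1}^T\mathbb Ef_t(S_t).$$

We combine SE with the online form of continuous greedy (Calinescu et al., 2011; Chen et al., 2018b). The linear subproblems are handled by the following result.

**Fact 10 (Kakade et al., 2009; see also Garber, 2017).** *Let $\mathcal V\subseteq[0,1]^n$ be finite and let $\alpha\in(0,1]$. Suppose an oracle returns, for each $w\in\mathbb R_+^n$, a point $v\in\mathcal V$ with $\langle w,v\rangle\ge\alpha\max_{u\in\mathcal V}\langle w,u\rangle$. Then there is a randomized online learner, using $\operatorname{poly}(n,T)$ time and oracle calls, whose plays $v_t\in\mathcal V$ satisfy*
$$\alpha\max_{u\in\mathcal V}\sum_t\langle w_t,u\rangle-\mathbb E\sum_t\langle w_t,v_t\rangle\le O(n\sqrt T)$$
*for every fixed sequence $w_1,\dots,w_T\in[0,1]^n$.*

We take $\mathcal V$ to be the vertex set of $Q_\varnothing$.

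> **Algorithm 2: Online Stationary Exchange (OSE)**
>
> Set $\tau=\mu_\gamma/p$ and $M=\lceil n\sqrt T\rceil$. Start independent learners $\mathcal E_1,\dots,\mathcal E_M$. In round $t$:
>
> 1. Obtain $v_{t,r}$ from each $\mathcal E_r$. For $0\le r\le M$, put $y_{t,r}=\frac\tau M\sum_{s\le r}v_{t,s}$.
> 2. Play $S_t=\mathrm{SE}\bigl(\frac1M\sum_rv_{t,r}\bigr)$.
> 3. For each $r\ge1$, draw a fresh sample $R$ of $R(y_{t,r-1})$ and give $\mathcal E_r$ the vector $(f_t(i\mid R))_{i\in U}$.

**Theorem 11.** *Consider an exchange scheme of width $p$ in which $Q_\varnothing$ is a polytope with an $\alpha$-approximate oracle as in Fact 10. For every oblivious sequence of $\gamma$-weakly submodular $f_t:2^U\to[0,1]$, OSE has $\operatorname{Reg}_c(T)\le O(n\sqrt T)$ for $c=1-e^{-\alpha\gamma\mu_\gamma/p}$.*

Theorem 4 follows by choosing the oracle. Theorem 2 follows by presenting the same objective in every round. Details are in Appendix C.

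## 5. Limitations for Weakly Submodular Maximization

### 5.1 Extendibility Is Necessary

A soft minimum of modular functions with small weights has submodularity ratio close to one. A weakly submodular objective can therefore demand a large intersection with every set in a family of tests. The next lemma turns such a family into a lower bound.

**Lemma 12 (Hidden tests).** *Let $\mathcal X$ be a family of subsets of $U$, and let $O$ be a random independent set with $|O|\ge V>0$. Suppose that*

- *$\Pr[|O\cap X|<V]\le\delta$ for every $X\in\mathcal X$;*
- *every $S\in\mathcal I$ has $|S\cap X|\le W$ for some $X\in\mathcal X$.*

*Then, for each $\gamma\in(0,1)$, every algorithm with at most $N$ value queries has ratio at most*
$$\frac{W+\ln|\mathcal X|+1}{(1-\gamma)V}+\frac{4n(N+1)\delta}{1-\gamma}$$
*on some $(\gamma,1/\gamma)$-weakly submodular function.*

By Lemma 5, a class as in Theorem 1 with $p(\mathcal C)=\infty$ contains all direct sums of stars. These systems are already hard.

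**Proposition 13 (Stars).** *There is an absolute constant $C_0$ such that the following holds for $\gamma\in(0,1)$ and integers $p\ge1$ and $q\ge C_0\ln(2p)$. On the direct sum of $pq$ copies of the $p$-star, every algorithm with at most $e^{q/10}$ value queries has ratio at most $\frac{4(3+\ln p)}{(1-\gamma)p}$ on some $(\gamma,1/\gamma)$-weakly submodular function.*

For a submodular objective, one could merge the leaves of each star into one element and obtain a partition matroid. Proposition 13 shows that weak submodularity does not survive such merging.

### 5.2 The $\gamma^{3/2}/p$ Barrier

Let $G(m,D,p)$ be the disjoint union of $m$ complete $D$-partite graphs with parts of size $p$. We call the components *sites* and the parts *bundles*. A set is stable exactly when it meets at most one bundle in each site. The graph has no induced $K_{1,p+1}$.

Two bundles per site force the factor $1/p$.

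**Proposition 14.** *Fix $\gamma\in(0,1)$ and $p$. The stable sets of $G(m,2,p)$ form an intersection of $p$ partition matroids. For large $m$, a ratio above $3/((1-\gamma)p)$ on this system requires $2^{\Omega(m)}$ value queries.*

With more bundles we also force the factor $\gamma^{3/2}$. The objective rewards infeasible sets that meet two bundles of one site. These rewards supply the marginal values needed to conceal a valuable optimum.

**Proposition 15.** *Fix $\gamma\in(0,1/148]$ and $p$. There is an integer $D$ such that, for large $m$, a ratio above $15(74\gamma)^{3/2}/p$ on the stable sets of $G(m,D,p)$ requires $2^{\Omega(m)}$ value queries. The constant in the exponent depends on $\gamma$ and $p$.*

## 6. Conclusion

Among classes closed under minors and direct sums, and for each fixed $\gamma\in(0,1)$, bounded extendibility is exactly what makes a constant factor possible for weakly submodular objectives. Stationary Exchange attains such a factor both offline and online. Given a linear optimization oracle, its rate $\gamma^{3/2}/p$ is optimal for $\gamma\le1/2$.

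Two quantitative questions remain. We do not know whether $\Omega(\gamma^{3/2}/p)$ is attainable in polynomial time on every $p$-extendible system from an independence oracle alone; our ratio there is smaller by a factor of order $p$. We have also not determined the leading constants, even for bipartite matchings.

## Appendix A. Auxiliary Lemmas

### A.1 Proof of Lemma 5

(b)⇒(a). The set $Y=B\setminus A$ satisfies $(B\setminus Y)+i\in\mathcal I$, so a minimal such set exists.

(a)⇒(c). Suppose the minor defined by $A$ is a star with center $i$ and leaf set $L$. Apply the definition with $B=A\cup L$. The set $Y$ must contain every leaf, so $|L|\le p$.

(c)⇒(b). Let $Y$ be minimal and put $A'=B\setminus Y$. Both $A'+i$ and $A'\cup Y$ are independent. By minimality, $A'+i+j$ is dependent for every $j\in Y$. Hence, for every $Y'\subseteq Y$, the minor defined by $A'$ on $Y'+i$ is the $|Y'|$-star. Thus $|Y|\le p$. ∎

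### A.2 Operations That Preserve Weak Submodularity

**Lemma 16.** *If $f$ is $\gamma$-weakly submodular and $\psi$ is concave and nondecreasing, then $\psi\circ f$ is $\gamma$-weakly submodular.*

*Proof.* Fix $A\subseteq B$ and let $\chi(u)=\psi(f(A)+u)-\psi(f(A))$. This function is concave and nondecreasing, with $\chi(0)=0$. It is therefore subadditive and satisfies $\chi(\gamma u)\ge\gamma\chi(u)$. Hence
$$\sum_{i\in B\setminus A}\chi(f(i\mid A))\ge\chi\Bigl(\sum_{i\in B\setminus A}f(i\mid A)\Bigr)\ge\gamma\,\chi\bigl(f(B)-f(A)\bigr).\qquad∎$$

**Lemma 17 (Soft minimum).** *Let $\phi_1,\dots,\phi_L$ be normalized, monotone and $\gamma$-weakly submodular, with all marginals at most $\lambda\le1$. Put*
$$h(A)=-\ln\Bigl(\frac1L\sum_\ell e^{-\phi_\ell(A)}\Bigr),$$
*and let $\nu_A$ be the distribution on $[L]$ proportional to $e^{-\phi_\ell(A)}$. Then $h$ is normalized and monotone, and:*

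1. *$\min_\ell\phi_\ell\le h\le\min_\ell\phi_\ell+\ln L$;*
2. *$h(i\mid A)\ge(1-\lambda/2)\,\mathbb E_{\ell\sim\nu_A}\phi_\ell(i\mid A)$;*
3. *$h$ is $(1-\lambda/2)\gamma$-weakly submodular;*
4. *if all $\phi_\ell$ are modular, then $h$ is $(1-\lambda/2,\,e^\lambda)$-weakly submodular.*

*Proof.* Normalization, monotonicity and part 1 are immediate. For $A\subseteq B$, write $\Delta_\ell=\phi_\ell(B)-\phi_\ell(A)$. Then
$$h(B)-h(A)=-\ln\mathbb E_{\nu_A}e^{-\Delta_\ell}=\ln\mathbb E_{\nu_B}e^{\Delta_\ell}.\tag{5}$$
By Jensen's inequality,
$$\mathbb E_{\nu_B}\Delta_\ell\le h(B)-h(A)\le\mathbb E_{\nu_A}\Delta_\ell.\tag{6}$$

For part 2, take $B=A+i$ in the first form of (5). Use $-\ln u\ge1-u$, and $1-e^{-v}\ge(1-\lambda/2)v$ for $v\in[0,\lambda]$.

For part 3, sum part 2 over $i\in B\setminus A$, apply (1) to each $\phi_\ell$, and use the upper bound in (6).

For part 4, use the second form of (5) with $\ln u\le u-1$, and $e^v-1\le e^\lambda v$ for $v\in[0,\lambda]$. This gives $h(i\mid B-i)\le e^\lambda\mathbb E_{\nu_B}\phi_\ell(\{i\})$. Sum over $i\in B\setminus A$ and use the lower bound in (6). ∎

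### A.3 From Indistinguishability to Query Bounds

**Lemma 18.** *Let $f_0$ be a fixed function with $f_0\le W$ on $\mathcal I$. Let $f$ be a random function such that always $\max_{S\in\mathcal I}f(S)\ge V$, and $\Pr[f(A)\ne f_0(A)]\le\delta$ for every $A$. Then every algorithm with at most $N$ value queries has ratio at most $W/V+(N+1)\delta$ on some realization of $f$.*

*Proof.* Fix the algorithm's random bits and run it on $f_0$. This determines at most $N$ queries and one output. With probability at least $1-(N+1)\delta$, the function $f$ agrees with $f_0$ on all these sets. In that event the run on $f$ is identical and has ratio at most $W/V$. Otherwise the ratio is at most one. Averaging over the bits and over $f$ proves the claim. ∎

## Appendix B. Proofs of Section 3

### B.1 Proof of Proposition 6

The matrix $P$ is stochastic, since $d_i$ is supported on $\operatorname{supp}(x)$ and $\|d_i\|_1\le p$. So $\pi$ exists and can be found by linear programming. It remains to construct the schemes.

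**(a)** Let $Q_S=\operatorname{conv}\{\mathbf 1_B:B\cap S=\varnothing,\ S\cup B\in\mathcal I\}$. This polytope is down-closed. Write $x=\sum_\ell\lambda_\ell\mathbf 1_{B_\ell}$ and let $x_i>0$. Condition 1 holds because $i$ lies in some $B_\ell$.

For each $\ell$, take a minimal $Y_\ell\subseteq B_\ell$ with $(S\cup(B_\ell\setminus Y_\ell))+i\in\mathcal I$. If $i\in B_\ell$, then $Y_\ell=\varnothing$. Otherwise $|Y_\ell|\le p$ by Lemma 5. Put $d_i=\sum_\ell\lambda_\ell\mathbf 1_{Y_\ell}$. The sets $B_\ell\setminus(Y_\ell+i)$, with the same weights, represent $(x-d_i)^{-i}$ as a point of $Q_{S+i}$.

**(b)** Let $Q_S$ consist of the vectors in $[0,1]^U$ that vanish on $S$ and whose restriction to each $U_h$ lies in the polytope from (a) for matroid $h$ and the set $S\cap U_h$. Condition 1 holds in each matroid, and hence in the matchoid.

For each of the at most $p$ indices $h$ with $i\in U_h$, part (a) gives a vector $d_i^h\le x$ of norm at most one. Let $d_i$ be their coordinatewise maximum, or zero if there are none. Condition 2 follows because the polytopes are down-closed.

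Matroid polytopes admit polynomial-time separation. We can therefore optimize over $Q_\varnothing$, and decompose the initial $x$ in each matroid, in polynomial time (Grötschel et al., 1988). We then maintain these decompositions. Lowering one coordinate splits at most one term, and all weights remain multiples of a common unit. Their sizes therefore stay polynomial.

**(c)** Let $\Gamma(i)$ be the neighborhood of $i$. Let $Q_S$ consist of the $x\in[0,1]^U$ that vanish on $S$ and its neighbors and satisfy $\sum_{j\in\Gamma(i)}x_j\le p$ for all $i$. Every stable set satisfies these inequalities, because there is no induced $K_{1,p+1}$. Take $d_i$ to be the restriction of $x$ to $\Gamma(i)$. ∎

### B.2 Proof of Lemma 7

Here and in B.3, replacing $f$ by $f(S\cup\cdot)-f(S)$ lets us assume $S=\varnothing$. Put $y=\tau x$. By construction,
$$\tau d_i(j)\le\mu P(i,j),\qquad\|\tau d_i\|_1\le\mu.\tag{7}$$

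Let $g_j=\nabla_jF(y)$. By (2), $F_{\{i\}}(y)=F(y)+g_i$. Applying (1) to $R\subseteq R+i+j$ gives
$$\gamma f(j\mid R+i)\le f(j\mid R)+(1-\gamma)f(i\mid R).$$
This also holds for $j=i$, when the left side is zero. Take expectations over $R(y-s\tau d_i)$ for $s\in[0,1]$, and apply (3):
$$\nabla_jF_{\{i\}}(y-s\tau d_i)\le\frac{e^{s\mu}}\gamma\bigl(g_j+(1-\gamma)g_i\bigr).$$
Multiply by $\tau d_i(j)$, sum over $j$, use (7), and integrate over $s$. This gives
$$F_{\{i\}}(y)-F_{\{i\}}(y-\tau d_i)\le\frac{e^\mu-1}\gamma\sum_jP(i,j)\bigl(g_j+(1-\gamma)g_i\bigr).$$

Since $\pi P=\pi$, the $\pi$-average of the right side is $(e^\mu-1)\frac{2-\gamma}\gamma\,\mathbb E_\pi g_i$. For $\mu\le\ln\frac2{2-\gamma}$, this is at most the expected gain $\mathbb E_\pi g_i$. ∎

### B.3 Proof of Lemma 8

Define the gain and the loss of $i$ by
$$a_i=\nabla_iF(y-\tau d_i),\qquad L_i=F(y)-F(y-\tau d_i).$$
By (2), $F_{\{i\}}(y-\tau d_i)=F(y)-L_i+a_i$. We must show that $\mathbb E_\pi L_i\le\mathbb E_\pi a_i$.

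**Step 1: explore the displaced points.** Let $\Pi$ be a unit-rate Poisson process on $\Omega=\bigcup_j\{j\}\times[0,y_j]$. The *label* $\ell(\omega)$ of a point is its first coordinate. We evaluate $f$ on a set of points through its set of labels. The labels of $\Pi$ are distributed as $R(y)$. Put
$$\Omega_i=\bigcup_j\{j\}\times[0,\tau d_i(j)].$$
This region has measure at most $\mu$, and $L_i=\mathbb E[f(\Pi)-f(\Pi\setminus\Omega_i)]$.

Fix $i$ and create a root with label $i$. The root is not a point of $\Pi$. Starting from the root, process vertices in breadth-first order. To process a vertex with label $j$, reveal $\Pi$ on the unrevealed part of $\Omega_j$, and make the points found its children. The exploration ends because $\Pi$ is finite.

Let $C$ be the set of points found. The revealed region is
$$\Omega^*=\Omega_i\cup\bigcup_{\omega\in C}\Omega_{\ell(\omega)},$$
and $C=\Pi\cap\Omega^*$.

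The regions $\Omega_j$ cut $\Omega$ into finitely many cells with independent contents. Each step reveals whole cells, chosen from what has already been seen. Hence, given the exploration, $\Pi\setminus C$ is a unit-rate Poisson process on $\Omega\setminus\Omega^*$.

**Step 2: charge the loss to these points.** Let $\beta_0=\beta_1=1$, and $\beta_z=1/\gamma$ for $z\ge2$. Monotonicity and (1) give
$$f(\Pi)-f(\Pi\setminus\Omega_i)\le f(\Pi)-f(\Pi\setminus C)\le\beta_{|C|}\sum_{\omega\in C}f\bigl(\ell(\omega)\mid\Pi\setminus C\bigr).$$

Let $\omega\in C$ have label $j$. Then $\Omega_j\subseteq\Omega^*$. The set $\Omega^*\setminus\Omega_j$ is covered by the regions of the root and of the other $|C|-1$ points, so it has measure at most $\mu|C|$. By (3), the conditional expectation of $f(j\mid\Pi\setminus C)$ is at most $e^{\mu|C|}a_j$. Therefore
$$L_i\le\mathbb E\Bigl[\beta_{|C|}\,e^{\mu|C|}\sum_{\omega\in C}a_{\ell(\omega)}\Bigr].\tag{8}$$

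**Step 3: use stationarity.** Given the past, a vertex with label $j$ receives independent Poisson numbers of children with the various labels $j'$. By (7), their means are at most $\mu P(j,j')$. Add independent Poisson numbers of artificial children to raise each mean to exactly $\mu P(j,j')$. Let artificial vertices reproduce independently by the same law.

The result is a multitype branching process whose non-root vertices include $C$. The expression inside (8) can only increase when $C$ is replaced by all non-root vertices.

Since $P$ is stochastic, this process can also be generated in two stages. First draw a Galton–Watson tree with $\mathrm{Poisson}(\mu)$ offspring. Then label each child by an independent $P$-step from its parent's label. If the root label has law $\pi$, then every label has law $\pi$, even given the tree. Writing $Z$ for the number of non-root vertices, we obtain
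$$\mathbb E_\pi L_i\le\mathbb E\bigl[Z\beta_Ze^{\mu Z}\bigr]\cdot\mathbb E_\pi a_i.$$

**Step 4: sum the series.** The total size $Z+1$ has the Borel distribution (see Dwass, 1969):
$$\Pr[Z=z]=e^{-\mu(z+1)}\frac{\mu^z(z+1)^{z-1}}{z!}.$$
Hence, with $b_z=(z+1)^{z-1}/(z-1)!$,
$$\mathbb E\bigl[Z\beta_Ze^{\mu Z}\bigr]=e^{-\mu}\Bigl(\mu+\frac1\gamma\sum_{z\ge2}b_z\mu^z\Bigr).$$

We have $b_2=3$ and $b_3=8$. For $z\ge3$,
$$\frac{b_{z+1}}{b_z}=\Bigl(1+\frac1z\Bigr)\Bigl(1+\frac1{z+1}\Bigr)^z\le e^{1+\frac1{z(z+1)}}\le e^{13/12}<3.$$
So $b_z\le3^{z-1}$. Using $\mu\le2/9$ and then $\mu\le\sqrt\gamma/3$,
$$\sum_{z\ge2}b_z\mu^z\le\frac{3\mu^2}{1-3\mu}\le9\mu^2\le\gamma.$$
Thus $\mathbb E[Z\beta_Ze^{\mu Z}]\le e^{-\mu}(1+\mu)\le1$. ∎

### B.4 Proof of Theorem 9

Take $\mu=\mu_\gamma$. If $\mu=\ln\frac2{2-\gamma}$, Lemma 7 applies. Otherwise $\mu=\sqrt\gamma/3>\ln\frac2{2-\gamma}\ge\gamma/2$. This forces $\sqrt\gamma<2/3$, so $\mu<2/9$ and Lemma 8 applies.

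In both cases, $F_S(\tau x)$ is a submartingale over at most $n$ steps. It starts at $F(\mu_\gamma x/p)$ and ends at $F_S(0)=f(S)$. Feasibility follows from condition 1 of the scheme. ∎

## Appendix C. Proofs of Section 4

### C.1 Proof of Theorem 11

Fix $O\in\mathcal I$, and let $F^t$ be the Poisson extension of $f_t$. By (1), (2) and monotonicity,
$$\langle\nabla F^t(y),\mathbf 1_O\rangle\ge\gamma\bigl(f_t(O)-F^t(y)\bigr).\tag{9}$$

The second partial derivatives of $F^t$ are $\mathbb E[f_t(i\mid R(y)+j)-f_t(i\mid R(y))]$, which lie in $[-1,1]$. Also $\|y_{t,r}-y_{t,r-1}\|_1\le n/M$, because $\tau\le1$. Taylor's theorem gives
$$F^t(y_{t,r})-F^t(y_{t,r-1})\ge\frac\tau M\langle\nabla F^t(y_{t,r-1}),v_{t,r}\rangle-\frac{n^2}{2M^2}.\tag{10}$$

The feedback sequence of $\mathcal E_r$ is independent of that learner's own randomness. So Fact 10 applies conditionally on this sequence, and it covers the comparator $\mathbf 1_O\in Q_\varnothing$. The feedback in round $t$ is drawn after $v_{t,r}$ and has conditional mean $\nabla F^t(y_{t,r-1})$. Hence
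$$\mathbb E\sum_t\langle\nabla F^t(y_{t,r-1}),\,\alpha\mathbf 1_O-v_{t,r}\rangle\le O(n\sqrt T).\tag{11}$$

Put $V=\sum_tf_t(O)$ and $\Phi_r=\sum_t\mathbb EF^t(y_{t,r})$. Combining (9)–(11) with $M\ge n\sqrt T$ gives
$$V-\Phi_r\le\Bigl(1-\frac{\alpha\gamma\tau}M\Bigr)(V-\Phi_{r-1})+\frac{O(n\sqrt T)}M.$$
Since $\Phi_0=0$, it follows that $\Phi_M\ge(1-e^{-\alpha\gamma\tau})V-O(n\sqrt T)$.

The point passed to SE in round $t$ lies in $Q_\varnothing$ by convexity, and $y_{t,M}$ is $\tau$ times that point. Theorem 9 therefore gives $\sum_t\mathbb Ef_t(S_t)\ge\Phi_M$. ∎

### C.2 Proofs of Theorems 4 and 2

In setting 1, use Proposition 6(b) or (c) with $\alpha=1$. In setting 2, use Proposition 6(a) with $\alpha=1$. In setting 3, use Proposition 6(a) with the greedy algorithm as the oracle. Greedy is a $1/p$-approximation for nonnegative linear objectives on $p$-extendible systems (Mestre, 2006).

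In settings 2 and 3 the learners play independent sets, so SE receives an explicit convex combination. Theorem 11 now gives Theorem 4.

For Theorem 2, assume $f(U)>0$. Run OSE with $f_t=f/f(U)$ and return the best set played. All singletons are feasible, so (1) gives $f(U)\le n\,\mathrm{OPT}/\gamma$. The expected value returned is therefore at least
$$\Bigl(c-O\bigl(n^2/(\gamma\sqrt T)\bigr)\Bigr)\mathrm{OPT},$$
where $c$ is the factor in Theorem 4. It suffices to take $T=O(n^4/(\gamma\varepsilon)^2)$. ∎

## Appendix D. Proofs of Section 5

### D.1 Proof of Lemma 12

Put $\lambda=1-\gamma$ and $\eta=\lambda/(2n)$. Let $h_0$ be the soft minimum of the functions $\lambda|A\cap X|$ over $X\in\mathcal X$. Define $h_O$ in the same way, after replacing each test with $|O\cap X|<V$ by a copy of $U$. Then $h_O\ge h_0$ and $h_O(O)\ge\lambda V$. Set
$$f_0(A)=\frac{|A|}n+h_0(A),\qquad f_O(A)=\frac{|A|}n+\max\{h_0(A),\,h_O(A)-\eta\}.$$
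Both functions are normalized and monotone.

**Weak submodularity.** We have $1-\lambda/2\ge\gamma$ and $e^\lambda\le1/\gamma$. So $h_O$ is $(\gamma,1/\gamma)$-weakly submodular by Lemma 17.

The maximum in $f_O$ always lies in $[h_O-\eta,h_O]$. Its increments therefore differ from those of $h_O$ by at most $\eta$. For $A\subsetneq B$, put $s=|B\setminus A|/n$ and $\Delta=h_O(B)-h_O(A)$. Then
$$\begin{gathered}
\Delta+(1-\lambda/2)s\le f_O(B)-f_O(A)\le\Delta+(1+\lambda/2)s,\\
\sum_{i\in B\setminus A}f_O(i\mid A)\ge\gamma\Delta+(1-\lambda/2)s,\\
\sum_{i\in B\setminus A}f_O(i\mid B-i)\le\Delta/\gamma+(1+\lambda/2)s.
\end{gathered}$$
Since $\gamma(1+\lambda/2)\le1-\lambda/2$, the function $f_O$ is $(\gamma,1/\gamma)$-weakly submodular.

**Gap.** The set $O$ is nonempty and $\eta\le1/n$, so $f_O(O)\ge\lambda V$. By Lemma 17(1), every $S\in\mathcal I$ has $f_0(S)\le1+W+\ln|\mathcal X|$.

**Indistinguishability.** Fix $A$, and let $\nu_A$ be the distribution from Lemma 17 for $h_0$. It does not depend on $O$. Let $b$ be the $\nu_A$-mass of the replaced tests. Then $\mathbb Eb\le\delta$ and $e^{-h_O(A)}\ge(1-b)e^{-h_0(A)}$.

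If $f_O(A)\ne f_0(A)$, then $h_O(A)>h_0(A)+\eta$, and so $b>1-e^{-\eta}\ge\eta/2$. By Markov's inequality, this has probability at most $2\delta/\eta=4n\delta/\lambda$. Lemma 18 completes the proof. ∎

### D.2 Proof of Proposition 13

Let $m=pq$, so $n=p(p+1)q$. In each star independently, let $O$ take either the center or all the leaves, each with probability $1/2$. Then $|O|\ge m$.

One test is the set of all centers. For every choice of $q$ stars, the set of their leaves is another test. Thus $|\mathcal X|\le1+\binom mq\le2(ep)^q$.

Take $V=m/4$. Hoeffding's inequality gives $\Pr[\mathrm{Bin}(a,1/2)<a/4]\le e^{-a/8}$. Applying it with $a=m$ and $a=q$ shows that we may take $\delta=e^{-q/8}$.

An independent set either has fewer than $q$ centers, or misses the leaves of $q$ stars. So we may take $W=q$. Lemma 12 then bounds the ratio by
$$\frac{4(2+\ln p)+4(1+\ln2)/q}{(1-\gamma)p}+\frac{8p(p+1)q\,e^{-q/40}}{1-\gamma}.$$
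For a large absolute constant $C_0$ and $q\ge C_0\ln(2p)$, we have $4(1+\ln2)/q\le2$ and $8p(p+1)qe^{-q/40}\le2/p$. The claim follows. ∎

### D.3 Proof of Proposition 14

The graph consists of $m$ copies of $K_{p,p}$, so its edges split into $p$ perfect matchings. Each matching defines a partition matroid that allows one endpoint of each edge. The stable sets are exactly the common independent sets.

Let the tests be the $2^m$ sets formed by choosing one bundle in each site. Let $O$ be a uniformly random test. Every stable set misses some test, so $W=0$. With $V=pm/4$, Hoeffding's inequality gives $\delta=e^{-m/8}$.

For $N\le e^{m/10}$, Lemma 12 bounds the ratio by $\frac{4\ln2}{(1-\gamma)p}+o(1)$ as $m\to\infty$. Finally, $4\ln2<3$. ∎

### D.4 Proof of Proposition 15

Put $\kappa=74\gamma\le1/2$ and $k=pm$, and assume $\kappa^2m\ge1$. The hidden optimum $O$ takes one uniformly random bundle from each site, independently, so $|O|=k$. We fix $D$ in Step 5.

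**Step 1: the public function.** Let $b(A)$ be the number of bundles that $A$ meets, and let $s(A)$ be the number of sites that it meets. Put
$$z(A)=b(A)-(1-\kappa)s(A).$$
Call $i$ *fresh* for $A$ if $A$ misses its bundle. A fresh element has $z(i\mid A)=1$ if $A$ meets its site, and $z(i\mid A)=\kappa$ otherwise. All other elements have marginal zero.

The increase $z(B)-z(A)$ is at most the number of elements of $B$ that are fresh for $A$. Hence $z$ is $\kappa$-weakly submodular. Define
$$\psi(u)=u+\sqrt{m(u+\kappa^2m)}-\kappa m,\qquad\phi_1=\kappa b,\qquad\phi_2=\kappa\,\psi\circ z.$$

The function $\psi$ is concave and increasing, with $\psi(0)=0$ and $\psi'\le1+1/(2\kappa)$. The function $b$ is submodular. By Lemma 16, both $\phi_1$ and $\phi_2$ are therefore $\kappa$-weakly submodular, and their marginals are at most one.

Let $g$ be their soft minimum. By Lemma 17, $g$ is $\kappa/2$-weakly submodular. Moreover, $g(i\mid A)\ge\phi_\ell(i\mid A)/4$ whenever $\phi_\ell$ is the smaller function at $A$, because then $\nu_A(\ell)\ge1/2$.

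Write $t=s(A)/m$. We claim that, for each $A$, at least one of the following holds for all fresh $i$:
$$\text{(I)}\quad g(i\mid A)\ge\frac\kappa4,\qquad\qquad\text{(II)}\quad g(i\mid A)\ge\frac{\kappa\,z(i\mid A)}{12(t+\kappa)}.$$

If $\phi_1(A)\le\phi_2(A)$, then (I) holds. Otherwise $\psi(z(A))\le b(A)\le z(A)+s(A)$, and so
$$\sqrt{m(z(A)+\kappa^2m)}\le(t+\kappa)m.$$
Since $\kappa^2m\ge1$, on the interval $[z(A),z(A)+1]$ we have
$$\psi'\ge\frac1{2\sqrt2\,(t+\kappa)}\ge\frac1{3(t+\kappa)}.$$
This gives (II).

**Step 2: the marginals on $O$.** For $A\subseteq B$, write
$$u=\frac{|A\cap O|}k,\qquad v=\frac{|B\cap O|}k,\qquad w=1+\kappa-v\ge\kappa,\qquad G=\sum_{i\in B\setminus A}g(i\mid A).$$
We show that
$$pu\le\kappa v\quad\Longrightarrow\quad G\ge\frac{\kappa^2vk}{72w}.\tag{12}$$

At most $p|A\cap O|\le\kappa vk$ elements of $O$ fail to be fresh for $A$. So $B\cap O$ contains at least $vk/2$ fresh elements, and none of them lies in $A$. There are three cases.

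- If (I) holds, then $G\ge\kappa vk/8\ge\kappa^2vk/(8w)$.
- If (II) holds and $t\le2w$, then $t+\kappa\le3w$. Each fresh element contributes at least $\kappa^2/(36w)$, which gives (12).
- If (II) holds and $t>2w$, consider the $tk$ elements of $O$ in sites that $A$ meets. At most $(1-v)k$ of them lie outside $B$, and at most $\kappa k$ are not fresh. At least $(t-w)k\ge tk/2$ remain. Since $\kappa<t/2$, each contributes at least $\kappa/(18t)$. So $G\ge\kappa k/36\ge\kappa^2vk/(36w)$.

**Step 3: the hidden reward.** Let $\sigma_0=\kappa^{3/2}/p$ and $\theta=1/\log_2(p/\kappa)\in(0,1]$. Define
$$\sigma(\xi)=\max\Bigl\{\sigma_0,\ \frac{\kappa\,\xi^\theta}{(1+\kappa-\xi)^2}\Bigr\},\qquad r_O(A)=\sigma_0|A\setminus O|+k\int_0^{|A\cap O|/k}\sigma(\xi)\,d\xi.$$
We claim that $g+r_O$ is $\gamma$-weakly submodular.

Keep the notation of Step 2, and put $H=\sum_{i\in B\setminus A}r_O(i\mid A)$. The function $\sigma$ is nondecreasing on $[0,1]$. Therefore $H\ge\sigma_0|B\setminus A|$ and $H\ge\sigma(u)(v-u)k$.

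Bounding the maximum in $\sigma$ by a sum, and $\xi^\theta$ by $v^\theta$, gives
$$r_O(B)-r_O(A)\le H+J,\qquad J=\frac{\kappa\,v^\theta(v-u)k}{(1+\kappa-u)\,w}.$$

If $pu\le\kappa v$, then $u\le\kappa$, and (12) gives $J\le\kappa vk/w\le72G/\kappa$.

Otherwise $v<(p/\kappa)u$, so $v^\theta\le2u^\theta$. In this case
$$J\le\frac{2(1+\kappa-u)}w\,\sigma(u)(v-u)k\le\frac{3H}\kappa.$$

We also have $g(B)-g(A)\le2G/\kappa$. In both cases, therefore, $g+r_O$ increases by at most $74(G+H)/\kappa=(G+H)/\gamma$. This proves the claim.

Now set
$$f_O(A)=\min\{k/4,\ g(A)+r_O(A)\},\qquad f_0(A)=\min\{k/4,\ g(A)+\sigma_0|A|\}.$$
By Lemma 16, $f_O$ is $\gamma$-weakly submodular. It is normalized and monotone, and $f_O\ge f_0$.

**Step 4: the gap.** Since $\xi^\theta\ge1/2$ on $[1/2,1]$,
$$r_O(O)\ge\frac k2\int_{1/2}^1\frac{\kappa\,d\xi}{(1+\kappa-\xi)^2}=\frac k2\Bigl(1-\frac\kappa{\kappa+1/2}\Bigr)\ge\frac k4.$$
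So $f_O(O)=k/4$.

A stable set $S$ has $b(S)=s(S)\le m$, and hence $z(S)\le\kappa m$. It also has $|S|\le k$. Using Lemma 17(1) and $\ln2\le\kappa^2m$,
$$f_0(S)\le\kappa m\sqrt{\kappa+\kappa^2}+\ln2+\sigma_0k\le\tfrac72\kappa^{3/2}m.$$
The quotient of these two bounds is $14\kappa^{3/2}/p$.

**Step 5: indistinguishability.** Choose $\zeta>0$, depending only on $p$ and $\kappa$, such that $\sigma=\sigma_0$ on $[0,\zeta]$. Set $D=\lceil6p/(\kappa\zeta)\rceil$.

Fix $A$. If $f_0(A)=k/4$, then $f_O(A)=f_0(A)$. Otherwise, Lemma 17(1) gives
$$k/4>g(A)\ge\kappa z(A)\ge\kappa(b(A)-m),$$
and so $b(A)\le k/\kappa$.

Let $Y$ be the number of bundles of $O$ that $A$ meets. It is a sum of independent indicators, one per site, with mean $b(A)/D\le\zeta m/6$. The Chernoff bound gives $\Pr[Y\ge\zeta m]\le2^{-\zeta m}$. If $Y<\zeta m$, then $|A\cap O|\le\zeta k$, and hence $f_O(A)=f_0(A)$.

By Lemma 18, an algorithm with at most $2^{\zeta m/2}$ queries has ratio at most $14\kappa^{3/2}/p+o(1)$ as $m\to\infty$. ∎

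### D.5 Proofs of Theorems 1 and 3

*Theorem 1.* Part 1 is Theorem 2(3). With a known constraint and unlimited computation, linear optimization costs no value queries. Theorem 2(2) then gives the ratio $\gamma^{3/2}/(4p)$.

For the upper bounds, let $p$ be an integer with $2\le p\le p(\mathcal C)$. Some member of $\mathcal C$ is not $(p-1)$-extendible, so by Lemma 5 it has the $p$-star as a minor. Hence $\mathcal C$ contains every direct sum of $p$-stars.

Apply Proposition 13 with $p$ fixed and $q\to\infty$. The query bound $e^{q/10}$ is exponential in $n=p(p+1)q$. So no algorithm with $2^{o(n)}$ queries exceeds $\frac{4(3+\ln p)}{(1-\gamma)p}$. For $p=1$ this bound is trivial. If $p(\mathcal C)=\infty$, it holds for every $p$, which proves part 2.

*Theorem 3.* For fixed $\gamma$ and $p$, the graphs in Propositions 14 and 15 have $n=\Theta(m)$. Part 2 is Proposition 14. Part 1 follows from Proposition 15 when $\gamma\le1/148$, and from Proposition 14 otherwise, with $C=15\cdot74^{3/2}$. ∎
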